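# On the Communication Cost of Localized Work Stealing in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In localized work stealing, each processor owns part of the computation, and work should run at or near its owner. We ask how close an online scheduler with linear speedup can come to the least communication that balances the load. The $P$ processors form an arbitrary network, each owns a DAG of unit-time tasks that is revealed during execution, and there are no dependencies between owners. Communication is measured by any monotone norm of the link loads with polynomially bounded weights, such as total traffic or congestion.

We give a deterministic algorithm in which a processor treats stealing back as free, up to the amount of work that a neighbor has taken from it. Its running time is at most $T_1/P+PT_\infty$, or $T_1/P+T_\infty$ with occasional global coordination. Its communication is $O(\lg P)$ times the offline optimum, plus $P^{O(1)}T_\infty$. Even for randomized schedulers, the factor $\lg P$ is optimal for weighted processor congestion, and a factor $\Omega(\sqrt{\lg P/\lg\lg P})$ is necessary for total traffic. If distance slows remote tasks by at most a constant factor and the best offline schedule takes time $(1+\epsilon)T_1/P$, then the algorithm takes time $(1+O(\epsilon\lg(2+1/\epsilon)))T_1/P+O(PT_\infty)$.

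## 1 Introduction

Randomized work stealing runs a fully strict computation of work $T_1$ and span $T_\infty$ on $P$ processors in expected time $T_1/P+O(T_\infty)$, as Blumofe and Leiserson [4] proved. This bound assumes that a task costs the same wherever it runs. On large machines, however, a task's data has a home, and running the task elsewhere takes longer and loads the interconnect. On a four-socket machine, Deters et al. [5] measured work inflation by factors of 1.45 to 5.24 on all but one of their benchmarks.

Many schedulers therefore try to keep work near its data. Acar et al. [1] give tasks an affinity for a processor, Quintin and Wagner [15] steal hierarchically, and Reitz et al. [17] steal only from neighbors in a mesh. Suksompong, Leiserson, and Schardl [18] studied *localized work stealing*, in which each processor owns a tree of tasks and a free processor first tries to *steal back* its own work. They proved an expected running time of $T_1/P+O(PT_\infty)$ and asked about directed acyclic graphs (DAGs). Deters et al. [5] retain the bound $T_1/P+O(T_\infty)$ while honoring locality hints on a best-effort basis. These analyses limit the time lost by pursuing locality. To our knowledge, none compares the locality obtained on a network with the best possible for the given computation.

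In this paper, we make that comparison. Each processor owns an arbitrary DAG, with no dependencies between owners, and $\mathrm{OPT}$ is the cost of the cheapest flow that balances the load. Cost is a monotone norm of the link loads with polynomially bounded weights, in the sense of Section 2. We introduce the *ledger algorithm*, which extends steal-backs to networks, and prove the following.

- On every network, the algorithm runs in time $T_1/P+PT_\infty$ at cost $O(\lg P)\,\mathrm{OPT}+P^{O(1)}T_\infty$. For total traffic and for congestion, its processors consult only their neighbors. A variant with global coordination runs in time $T_1/P+T_\infty$.
- On some networks, every online scheduler with running time $T_1/P+o(T_1)$ loses a factor $\Omega(\lg P)$ in weighted processor congestion. On others it loses $\Omega(\sqrt{\lg P/\lg\lg P})$ in total traffic. Always stealing from the nearest owner can lose $\Omega(P^{0.41})$ in weighted total traffic.
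- If distance slows remote tasks by at most a constant factor, and the best offline schedule exceeds $T_1/P$ by a fraction $\epsilon$, then the algorithm exceeds it by a fraction $O(\epsilon\lg(2+1/\epsilon))$, plus $O(PT_\infty)$.

When the loads are known, optimal balancing flows are a classical subject [6]. Here the loads are learned only by executing the work, and processors must stay busy meanwhile. The closest technique is Raghvendra's net-cost algorithm [16], which is $O(\lg n)$-competitive for metric matching in random order, and our Lemma 2 is a deterministic counterpart of his harmonic bound. Shortest augmenting paths with monotone heights were used for online flows with extra capacity in [9, 12]. We also borrow distance labels from push-relabel [7] and the gradient model [13], and marginal prices from online routing and norm minimization [2, 11].

Section 2 describes the setting and the algorithm. Section 3 bounds its time and cost by amortization, and Section 4 proves the lower bounds by adversary arguments. Section 5 treats the faster variant and latency. Section 6 lists open questions.

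## 2 The Ledger Algorithm

The $P\ge2$ processors are the vertices of a connected undirected graph with link set $E$. Processor $i$ owns a DAG of $W_i\ge0$ unit-time tasks, and no edge joins the DAGs of two owners. The work is $T_1=\sum_iW_i$, and the span $T_\infty$ is the largest number of tasks on a path. We write $T=T_1/P$ and denote the running time by $T_P$.

Time proceeds in steps $1,2,\dots$. An unexecuted task is *ready* once all its predecessors have been executed. An *online* scheduler learns of a task only when it becomes ready. A processor is *finished* once all the tasks it owns have been executed.

To run a task of $j$ on $i$, the scheduler commits in that step to a walk from $i$ to $j$. Let $x_e$ count the traversals of link $e$ by all these walks. The *cost* of the schedule is $\|x\|$, where the norm is *monotone*: $\|x\|\le\|x'\|$ whenever $|x_e|\le|x'_e|$ for all $e$. The main examples are:

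- *total traffic*, $\sum_ex_e$, possibly with link weights;
- *link congestion*, $\max_ex_e$;
- *processor congestion*, $\max_i\frac1{\beta_i}\sum_{e\ni i}x_e$, where $\beta_i$ is the bandwidth of $i$.

Let $1_e$ be the unit vector of $e$ and $\mathbf 1$ the all-ones vector. For the upper bounds we scale the norm so that $\min_e\|1_e\|=1$, and we put $R=\|\mathbf 1\|$. The norm has *polynomially bounded weights* if $R=P^{O(1)}$.

Communication takes no time until Section 5. Throughout, we do not charge for contention or for reading the scheduler's bookkeeping variables, and an owner may hand out several ready tasks at once.

**Definition 1.** A *balancing flow* assigns numbers $F(i,k)=-F(k,i)$ to pairs of neighbors so that $\sum_kF(i,k)=T-W_i$ for every $i$. Its cost is the norm of $(|F_e|)_{e\in E}$. We write $\mathrm{OPT}$ for the least cost of a balancing flow.

No fast schedule, even an offline one, costs much less than $\mathrm{OPT}$. Suppose that a schedule has running time $T+h$ and that processor $i$ executes $n_i$ tasks. The walks form a flow with net outflow $n_i-W_i$ at $i$. Routing a further $\sum_i\max(n_i-T,0)\le Ph$ units along simple paths makes it a balancing flow. Hence
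$$\mathrm{OPT}\le\|x\|+PhR. \tag{1}$$

The algorithm needs the norm in a convenient form. We say that a norm has *exponent* $p\ge1$ if $\|x\|^p=\sum_a\langle a,|x|\rangle^p$ for a finite family of nonnegative vectors $a$. Total traffic has exponent 1. Both kinds of congestion are within a constant factor of a norm with exponent $O(\lg P)$.

In fact, every monotone norm is within a constant factor of one with exponent $3|E|$. Take a $\frac12$-net of the dual unit ball with at most $5^{|E|}$ points, and replace each point by its coordinatewise absolute value. The largest value of $\langle a,|x|\rangle$ then lies between $\|x\|/2$ and $\|x\|$. Passing from the maximum to exponent $3|E|$ multiplies it by at most $5^{1/3}$. We may therefore assume that the norm has some exponent $p\le3|E|$.

We now describe the algorithm. Processors obtain tasks by sending *requests* from neighbor to neighbor. The algorithm maintains three kinds of variables, all initially zero.

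- Each processor $i$ has a *label* $y_i$.
- Each link $\{i,k\}$ has a *ledger* $g(i,k)=-g(k,i)$. It is the number of crossings by requests from $i$ to $k$, minus the number from $k$ to $i$.
- Each link $e$ has a counter $f_e$ of its general steals, which we define next.

If $g(i,k)<0$, then on balance $k$ has taken work from $i$, and a crossing from $i$ to $k$ is a *steal-back*. The work recovered need not be the work that was taken. Every other crossing is a *general steal*. For $e=\{i,k\}$, define
$$\ell_e=\|f+1_e\|^p-\|f\|^p,\qquad c(i,k)=\begin{cases}0&\text{if }g(i,k)<0,\\ \ell_e&\text{otherwise.}\end{cases}$$
We call $\ell_e$ the *price* of $e$. As long as some processor is unfinished, a step proceeds as follows.

1. Each processor without a pending request issues one, located at itself.
2. While some request is located at a finished processor $i$, that processor picks a neighbor $k$ minimizing $y_k+c(i,k)$. It sets $y_i$ to this minimum, passes the request to $k$, and updates $g$ and $f$.
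3. Each unfinished processor serves as many of the requests located at it as it has ready tasks, its own request first. The issuer of a served request executes the task, using the walk that the request followed. The other requests wait.

In the three examples above, the price of a link depends only on counters at its endpoints, so all decisions are local. For unweighted total traffic, every price is 1. Steal-backs are free only in the choice of $k$: they count fully toward the cost $\|x\|$.

## 3 Amortization Analysis

In this section, we amortize steal-backs against general steals, general steals against labels, and labels against the optimal balancing flow. This gives our main result.

**Theorem 1.** *On every network, for every norm with exponent $p$, the ledger algorithm satisfies*
$$T_P\le T_1/P+PT_\infty\qquad\text{and}\qquad\|x\|=O(\lg(PR))\cdot\mathrm{OPT}+O\big(P^2R(T_\infty+p)\big).$$
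*In particular, for every monotone norm with polynomially bounded weights, the cost is $O(\lg P)\,\mathrm{OPT}+P^{O(1)}T_\infty$.*

We use two facts about prices. First, prices never decrease, because $f$ only grows and the $p$th power is convex. Second, $\ell_e\le p\sum_a\langle a,f+\mathbf 1\rangle^{p-1}a_e$. Writing $u=\|f\|+R$, we obtain from Hölder's inequality that
$$\sum_e\ell_ez_e\le p\,u^{p-1}\|z\|\qquad\text{for all }z\ge0. \tag{2}$$

**Lemma 1.** *Labels never decrease, and unfinished processors have label 0. At all times, every link $e=\{i,k\}$ satisfies*
$$|y_i-y_k|\le\ell_e,\qquad g(i,k)(y_i-y_k)\ge0,\qquad x_e\le2f_e.$$

*Proof.* We show that $y_i\le y_k+c(i,k)$ always holds for every ordered pair of neighbors. It holds initially. By this invariant, relabeling $i$ cannot decrease $y_i$. Relabeling preserves the inequalities with $y_i$ on the left by definition, and it only relaxes the others. When a request crosses from $i$ to $k$, the only value of $c$ that can decrease is $c(k,i)$, which may become 0. At that moment $y_k\le y_i$, so the invariant survives.

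The invariant gives $|y_i-y_k|\le\ell_e$. If $g(i,k)>0$, then $c(k,i)=0$ and so $y_k\le y_i$. The case $g(i,k)<0$ is symmetric. Only finished processors are relabeled. Finally, a general steal raises $|g(i,k)|$ by one and a steal-back lowers it by one, so a link has no more steal-backs than general steals. ∎

Let $Y=\sum_iy_i$. The next lemma says that $Y$ can be large only near the end of the computation. Put $Q=\mathrm{OPT}$ and
$$b_t=\begin{cases}0&\text{if }T-t>PQ,\\ \min\{PR,\;Q/(T-t)\}&\text{if }0<T-t\le PQ,\\ PR&\text{if }T-t\le0.\end{cases}$$

**Lemma 2.** *At every moment of step $t$, we have $Y\le p\,u^{p-1}b_t$.*

*Proof.* Some processor is unfinished and has label 0. By Lemma 1 and (2), every label is at most $\sum_e\ell_e\le pu^{p-1}R$. Thus $Y\le pu^{p-1}PR$.

Let $F$ be an optimal balancing flow. A finished processor $i$ has issued at most $t$ requests and has served $W_i$. Therefore $\sum_kg(i,k)\le t-W_i$, which gives
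$$T-t\le\sum_k\big(F(i,k)-g(i,k)\big).$$
Multiply by $y_i$ and sum over $i$. Unfinished processors contribute zero to both sides, so
$$(T-t)\,Y\le\sum_{\{i,k\}\in E}\big(F(i,k)-g(i,k)\big)(y_i-y_k)\le\sum_e\ell_e|F_e|. \tag{3}$$
The last step uses the first two inequalities of Lemma 1. By (2), the right side is at most $pu^{p-1}Q$.

Finally, suppose that $Y>0$, and let $i$ be a processor that finished first. No request moved before $i$ finished, so $W_i\le t$. By our scaling, $|F_e|\le Q$ for every $e$. Hence $T-t\le T-W_i=\sum_kF(i,k)\le PQ$. ∎

Inequality (3) is where steal-backs matter. They give the term involving $g$ a favorable sign, so the algorithm's earlier mistakes do not enter the bound on its labels.

Let $Y_s$ be the value of $Y$ at the end of step $s$, or its current value if step $s$ is in progress.

**Lemma 3.** *At every moment of step $t$, we have $\|f\|^p\le\sum_{s\le t}Y_s+PY_t$.*

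*Proof.* Let $\Psi$ be the sum, over pending requests, of the label at the request's location. We follow the quantity $\|f\|^p+\Psi$, which starts at zero.

Issuing a request at $i$ adds $y_i$, so the requests issued in step $s$ add at most $Y_s$. At most $P$ requests are pending, so raising a label by $\delta$ adds at most $P\delta$. All relabelings together thus add at most $PY_t$. A crossing from $i$ to $k$ lowers $\Psi$ by $c(i,k)$ and raises $\|f\|^p$ by the same amount. Serving a request changes nothing, since it happens at label 0. The lemma follows because $\Psi\ge0$. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 give $\|f\|^p\le(t+P)\,pPR\,(\|f\|+R)^{p-1}$ throughout step $t$. This bounds $\|f\|$, so each step involves finitely many crossings.

At most $T$ steps serve all $P$ requests. In any other step, a request waits at an unfinished processor $j$. All ready tasks of $j$ are then executed, and the longest remaining path in its DAG shortens by one. This happens at most $T_\infty$ times for each $j$, so $T_P\le T+PT_\infty$.

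For the cost, let $C=pP^2R$ and $S_t=C+\sum_{s\le t}b_s$. Let $f^t$ and $u_t$ be the values of $f$ and $u$ at the end of step $t$. Put $\alpha=\max_tu_t/S_t$, and fix a step $t$ attaining this maximum. We claim that $\alpha\le12$.

If $\|f^t\|\le pR$, then $u_t\le C$ and $\alpha\le1$. Otherwise,
$$u_t^p\le(1+1/p)^p\|f^t\|^p\le3\|f^t\|^p.$$
Since $b_s\le PR\le C/p$, we also have $S_s^{p-1}\le3S_{s-1}^{p-1}$. By Lemma 2 and convexity,
$$Y_s\le p\,\alpha^{p-1}S_s^{p-1}b_s\le3\alpha^{p-1}\big(S_s^p-S_{s-1}^p\big).$$
Moreover, $PY_t\le\alpha^{p-1}S_t^{p-1}C\le\alpha^{p-1}S_t^p$. Lemma 3 now yields
$$\alpha^pS_t^p=u_t^p\le3\,(3+1)\,\alpha^{p-1}S_t^p,$$
which proves the claim. By Lemma 1, $\|x\|\le24S_{T_P}$.

It remains to sum the $b_t$. At most $PT_\infty+1$ steps have $T-t<1$, and each contributes at most $PR$. The other steps contribute at most
$$\int_0^{PQ}\min\{PR,\,Q/\tau\}\,d\tau=Q\big(1+\ln(P^2R)\big).$$
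Adding $C$ gives the stated bound. ∎

By (1), for polynomially bounded weights the cost is also within a factor $O(\lg P)$ of that of any offline schedule with running time $T_1/P+P^{O(1)}T_\infty$, again up to an additive $P^{O(1)}T_\infty$.

*Remark 1.* It is not enough to steal from the nearest unfinished owner. The following example adapts the lower bound for greedy matching [10]. The cost is total traffic weighted by length, and all tasks are independent.

For $0\le k\le n$, place a hub at position $P(2^k-1)$ on a path, and attach to it $2^k-1$ processors that own nothing, by links of length 1. Hub 0 owns nothing, and hub $k\ge1$ owns $2^kT$ tasks. One more processor $z$, at position $-2P$, owns $2T$ tasks. Then $P=2^{n+1}$ and $\mathrm{OPT}\le3PT$. Take $T$ divisible by $3^n$.

When hub $k<n$ finishes, its group turns to hub $k+1$, while all earlier groups are nearer to $z$. By induction, hub $k$ finishes at time $T-T/3^k$. Processor $z$ outlasts the hubs, since meanwhile it receives less than $\sum_{k\ge0}2^kT/3^{k+1}=T$ help. The last group then executes $(2/3)^nT$ tasks of $z$ at distance more than $2^nP$. The cost exceeds $\mathrm{OPT}$ by a factor $(4/3)^n/3=\Omega(P^{0.41})$.

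*Remark 2.* Dependencies between owners cannot be allowed in general. Let two processors own $T$ tasks each, and let the only dependencies be that all tasks of the second wait for one random task of the first. An offline schedule takes $T+1$ steps and moves no work. An online scheduler needs at least $T/4$ steps in expectation to find that task. In each of these steps, the second processor idles or steals.

## 4 Adversary Arguments

In this section, we prove lower bounds for all online schedulers, including centralized and randomized ones.

**Definition 2.** Fix a network and a norm. An online scheduler is *$\rho$-competitive* if, on every family of computations with $T_\infty=O(\lg T_1)$ and $T_1\to\infty$, its expected running time is $T_1/P+o(T_1)$ and its expected cost is at most $\rho\,\mathrm{OPT}+o(T_1)$.

The ledger algorithm is thus $O(\lg(PR))$-competitive. Both lower bounds use a random computation chosen in advance. We may therefore fix the scheduler's coins and average over them at the end. Let $I=PT_P-T_1$ be the number of idle processor-steps. A competitive scheduler has $\mathbb E[I]=o(T_1)$.

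A *loop* of size $m$ is a binary fork-join DAG with $m$ tasks, one source, one sink, and span $O(1+\lg m)$. Until a loop is complete, a scheduler cannot tell whether a second loop follows it. A *cluster* of size $N$ consists of a *hub* and $N-1$ processors that are adjacent only to the hub and own nothing.

The first construction uses the nested sets of Azar, Naor, and Rom [3]. The new difficulty is that all the work is present from the start, so a scheduler can learn the future by completing selected loops early. We show that this is as expensive as remaining ignorant.

**Theorem 2.** *For every $n\ge2$, there is a network with $P=\Theta(4^n)$ processors and bandwidths in $\{1,4^n\}$ on which every $\rho$-competitive scheduler for processor congestion has $\rho\ge n/32=\Omega(\lg P)$.*

*Proof.* The network has a *relay* for each binary string of length $n$, and a processor $z$ adjacent to all relays. For each binary string $v$ of length $0\le r<n$, it has a cluster of size $2^r$ whose hub is adjacent to the $2^{n-r}$ relays extending $v$. Relays have bandwidth 1, and all other processors have bandwidth $4^n$.

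Let $\lambda$ be a large multiple of $2^n$, and put $\tau_r=\lambda2^{n-2r}$ and $T=2\tau_0$. Choose $w\in\{0,1\}^n$ uniformly at random. The work is as follows.

- A hub $v$ of length $r$ owns a loop of size $2^r(T-\tau_r)$. Unless $v$ is a prefix of $w$, a second loop of size $2^r\tau_r=\lambda2^{n-r}$ follows it.
- Each relay owns a loop of size $T$.
- Processor $z$ owns a loop of size $T+\sum_{r<n}\lambda2^{n-r}$.

Then $T_1=PT$. To balance the load, the prefix of $w$ of length $r$ sends $\lambda2^{n-r}$ units of flow to $z$. Split them equally among the $2^{n-r-1}$ relays that first differ from $w$ in position $r+1$. These sets of relays are disjoint for different $r$, so each relay has load at most $4\lambda$. Every other processor has load at most $2^{n-1}T=4^n\lambda$, including the flow inside clusters. Hence $\mathrm{OPT}\le4\lambda$.

Let $X_s$ be the scheduler's traffic on the link between relay $w$ and its prefix of length $s$. Then $\|x\|\ge\sum_{s<n}X_s$. Fix $r<n$, and condition on the prefix $v$ of $w$ of length $r$. We claim that
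$$\sum_{k=0}^{n-1-r}2^{-k}\,\mathbb E[X_{r+k}\mid v]\ \ge\ \frac\lambda4-2^{r-n}\,\mathbb E[I\mid v]. \tag{4}$$

Run the scheduler through step $t_r=T-\tau_r/2$, but stop earlier if some hub properly extending $v$ completes its first loop. The execution up to this stopping time is the same for all $2^{n-r}$ choices of $w$ extending $v$. There are two cases.

Suppose that no such hub completes its first loop. The cluster of $v$ has had $2^rt_r$ processor-steps and owns $2^r(T-\tau_r)$ tasks. It has therefore executed at least $\lambda2^{n-r}/2-I$ tasks of other owners. Each of them used a link between $v$ and a relay, and that relay is $w$ with probability $2^{r-n}$. The term $k=0$ gives (4).

Otherwise, a hub $v'$ extending $v$, of length $r+k$ with $k\ge1$, has completed its first loop. The number of its tasks executed outside its cluster is at least
$$2^{r+k}(T-\tau_{r+k}-t_r)=2^{r+k}\tau_r\left(\tfrac12-4^{-k}\right)\ge2^k\lambda2^{n-r}/4.$$
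Each of them used a link between $v'$ and a relay, and again that relay is $w$ with probability $2^{r-n}$. Thus $\mathbb E[X_{r+k}\mid v]\ge2^k\lambda/4$, which gives (4).

Now average (4) over $v$ and sum over $r$. Each $X_s$ receives total weight at most 2, so
$$2\,\mathbb E\|x\|\ge n\lambda/4-\mathbb E[I].$$
Letting $\lambda\to\infty$ gives $\rho\ge n/32$. ∎

For total traffic we adapt the multiscale construction of Peserico and Scquizzato [14] for matching on a line.

**Theorem 3.** *For infinitely many $P$, there is a tree with $P$ processors on which every $\rho$-competitive scheduler for unweighted total traffic has $\rho=\Omega(\sqrt{\lg P/\lg\lg P})$.*

*Proof.* Let $n$ be large and even, and put $M=n^2$ and $K=2M$. For $1\le r\le n+1$, define
$$L_r=K^nM^r,\qquad L=L_{n+1},\qquad N_r=LK^r.$$
The *spine* is a path of $L$ links, which we partition into consecutive *$r$-blocks* of $L_r$ links. For each $r\le n$ and each $r$-block, attach a *leg* to each of the block's two endpoints. A leg is a path of $L_r/n$ links ending at the hub of a cluster of size $N_r$. Then $P=n^{\Theta(n)}$, so it suffices to prove $\rho=\Omega(\sqrt n)$.

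Let $\lambda$ be a large multiple of $N_{n+1}$, and put $T=\lambda/L$. Each processor outside the clusters owns a loop of size $T$. Both hubs of an $r$-block own a loop of size $N_rT-\lambda$. An independent fair coin selects one of the two to own a second loop, of size $2\lambda$. Thus $T_1=PT$.

The balancing flow $F$ is unique. On a spine link it is $\lambda$ times a sum of $n$ independent signs. It has size $\lambda$ on each of the $2L$ leg links, and its total inside the clusters is at most $\sum_r2(L/L_r)N_rT\le\lambda L$. Hence
$$\mathbb E[\mathrm{OPT}]\le(\sqrt n+3)\lambda L.$$

Orient the spine from left to right. Let $G_t$ be the net flow of the scheduler's walks in the first $t$ steps, and let $D_t(B)$ be the average of $F-G_t$ over the links of a block $B$. Put $t_r=T-(n+2)\lambda/N_r$. Fix $r\le n$ and an $(r+1)$-block with $r$-blocks $B_1,\dots,B_M$, and write
$$\delta_j(t)=D_t(B_{j+1})-D_t(B_j).$$
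We compare these differences at times $t_r$ and $t_{r+1}$.

Call $B_j$ *probed* if one of its hubs completes its first loop by step $t_r$. By then the hub's cluster has executed at most $N_rT-(n+2)\lambda$ tasks, and the interior of its leg at most $LT=\lambda$. So if $B_j$ is probed, at least $n\lambda$ walks cross that entire leg, creating traffic at least $\lambda L_r$. If $B_j$ is not probed, flipping its coin leaves the first $t_r$ steps unchanged and changes $\delta_j(t_r)$ by $2\lambda$. Therefore
$$\mathbb E\big[L_r|\delta_j(t_r)|+\text{traffic on the two legs of }B_j\big]\ge\lambda L_r. \tag{5}$$

Next, delete one link of $B_j$ and one of $B_{j+1}$, and let $Z$ be the middle component. Its legs all belong to blocks inside $B_j\cup B_{j+1}$. An $r$-block together with its sub-blocks accounts for $L_r$ spine links, at most $2L_r$ leg links, and at most $\sum_{s\le r}2M^{r-s}N_s\le4N_r$ cluster processors. So $|Z|\le14N_r$.

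By step $t\le T$, the processors of $Z$ have executed at least $|Z|t-I$ tasks. The net outflow of $G_t$ from $Z$ is thus at least $|Z|t-I-\sum_{i\in Z}W_i$, and that of $F-G_t$ is at most $|Z|(T-t)+I$. Averaging over the two deleted links gives
$$\delta_j(t_{r+1})\le\eta,\qquad\text{where }\eta=14\lambda/n+I.$$
Consequently $|\delta_j(t_{r+1})|\le2\eta-\delta_j(t_{r+1})$. Sum this over $j_1\le j<j_2$, where the right side telescopes, and average over $j_1\le M/4$ and $j_2>3M/4$. We obtain
$$\sum_{M/4<j\le3M/4}|\delta_j(t_{r+1})|\le2M\eta+\frac4M\sum_{j=1}^M|D_{t_{r+1}}(B_j)|. \tag{6}$$

Finally, $L_r|\delta_j(t_r)-\delta_j(t_{r+1})|$ is at most the traffic on $B_j\cup B_{j+1}$ in steps $t_r+1,\dots,t_{r+1}$. Also, the sum of $L_r|D_t(B)|$ over all $r$-blocks $B$ is at most $\mathrm{OPT}+\|x\|$. Sum (5) over $M/4<j\le3M/4$, over all $(r+1)$-blocks, and over $r\le n$, and apply (6). This gives
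$$\frac{n\lambda L}2\le2\,\mathbb E\|x\|+2nL\,\mathbb E[\eta]+\frac4n\,\mathbb E\big[\mathrm{OPT}+\|x\|\big].$$
As $\lambda\to\infty$, we have $2nL\,\mathbb E[\eta]=28\lambda L+o(\lambda)$. Hence $\mathbb E\|x\|=\Omega(n\lambda L)$, and $\rho=\Omega(\sqrt n)$. ∎

## 5 Other Strategies

In this section, we modify the ledger algorithm in two ways. The first removes the factor $P$ from the span term of the running time. The second runs asynchronously on a machine where distance costs time.

### Diverting

After part 3 of a step, match as many waiting requests as possible to unassigned ready tasks anywhere in the network. Send each such *diverted* request along a spanning tree, leaving $f$, $g$, and $y$ unchanged. This needs global coordination, but only in the at most $PT_\infty$ steps in which some request waits.

**Theorem 4.** *On every network, for every norm with exponent $p$, the ledger algorithm with diverting satisfies*
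$$T_P\le T_1/P+T_\infty\qquad\text{and}\qquad\|x\|=O(\lg(PR))\big(\mathrm{OPT}+P^2RT_\infty\big)+O(pP^2R).$$

*Proof.* Each step executes either $P$ tasks or all ready tasks, which gives the time bound as in [8]. A request is diverted from $j$ only in a step that executes all ready tasks of $j$. Hence at most $m=P^2T_\infty$ requests are diverted, and their extra paths cost at most $mR$.

Lemmas 1 and 3 still hold for the remaining traffic, since a diverted request leaves from a processor with label 0. Suppose that $m_i$ tasks of $i$ go to diverted requests. In the proof of Lemma 2, a finished processor now satisfies $\sum_kg(i,k)\le t-W_i+m_i$. This adds at most $m\max_iy_i\le pu^{p-1}mR$ to the right side of (3). No request is diverted before some processor has finished, so the last part of that proof is unchanged. Lemma 2 therefore holds with $Q=\mathrm{OPT}+mR$, and the calculation in Theorem 1 gives the cost bound. ∎

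### Stealing under Latency

Now let time be continuous, and give each link a latency $d_e>0$. A task of $j$ takes time $1+d(i,j)$ on processor $i$, where $d$ is the shortest-path distance. We assume that all distances are at most a constant $\Delta$. We compare with the fastest offline schedule, which knows the whole computation and pays nothing to find work.

Run the ledger algorithm with the fixed prices $\ell_e=d_e$. A processor issues a request at time 0 and whenever it completes a task. A crossing of $e$ updates the variables and the request's location atomically, and then delays the request by $d_e$. An unfinished processor serves a request as soon as it has an unassigned ready task. Thus the algorithm pays for its searches as well as for remote execution.

**Theorem 5.** *In this model, if the fastest offline schedule takes time $(1+\epsilon)T_1/P$, then the ledger algorithm takes time*
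$$\big(1+O(\epsilon\lg(2+1/\epsilon))\big)\,T_1/P+O(PT_\infty).$$
*The constants depend only on $\Delta$, and the term involving $\epsilon$ is read as 0 when $\epsilon=0$.*

*Proof.* Use the unscaled norm $\|x\|=\sum_ed_e|x_e|$, and call the interval $[s-1,s)$ step $s$. A processor issues at most one request per step. Hence Lemma 1, Lemma 3, and inequality (3) hold with the same proofs. By Lemma 1, every label is at most $\Delta$.

The offline schedule has traffic at most $\epsilon T_1$ along shortest paths, and each of its processors executes at most $(1+\epsilon)T$ tasks. The argument for (1), using shortest paths, gives $\mathrm{OPT}\le(1+\Delta)\epsilon T_1$. By (3), for $s<T$,
$$Y_s\le(1+\Delta)P\min\{1,\ \epsilon T/(T-s)\}.$$
Put $t_0=\lfloor T\rfloor$ and $A=\sum_{s\le t_0}Y_s$. Comparison with an integral gives
$$A=O\big(T_1\,\epsilon\lg(2+1/\epsilon)+P\big).$$

Processors lose time to waiting, to crossings, and to the slowdown of remote tasks. To bound the waiting at $j$, trace a path backward from the last task of $j$ to complete, always choosing the predecessor that completed last. Until $j$ finishes, some task on this path is ready or running. Whenever a request waits at $j$, that task is running. So requests wait at $j$ during at most $(1+\Delta)T_\infty$ time, and the total waiting over all processors is at most $(1+\Delta)P^2T_\infty$.

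A task's slowdown is at most the length of its request's walk. The other two losses up to any moment therefore total at most $2\|x\|\le4\|f\|$. By Lemma 3, $\|f\|\le A+P^2\Delta$ before time $t_0$. Thus the time lost before $t_0$ is $H=O(A+P^2T_\infty)$.

At least $Pt_0-H$ tasks start before $t_0$, so at most $H+P$ start afterward. Every request is either served or the last of its issuer, so at most $H+2P$ further requests are issued. Each adds at most $\Delta$ in the proof of Lemma 3. At the end,
$$\|f\|\le A+\Delta(H+2P)+P^2\Delta.$$
The total time lost is therefore $O(A+P^2T_\infty)$. Since $PT_P$ equals $T_1$ plus the time lost, the theorem follows. ∎

## 6 Conclusion and Future Work

When owners have independent DAGs, one ledger per link suffices to combine linear speedup with logarithmically competitive communication on every network. Over the class of monotone norms with polynomially bounded weights, this ratio is optimal. Three questions remain.

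- For total traffic, the best ratio lies between $\Omega(\sqrt{\lg P/\lg\lg P})$ and $O(\lg P)$. What is its exact order? Is a constant ratio possible for link congestion?
- Can a scheduler that consults only neighbors achieve the same ratio with running time $T_1/P+O(T_\infty)$?
- The ledger algorithm sends one request for each remote task. Can the same guarantees be obtained with only $O(PT_\infty)$ steals of whole subcomputations?
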